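# Master-Slave Tasking Within a Time Bound: PSPACE-Completeness and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—A master distributes identical, independent tasks over a heterogeneous platform, under the one-port model with uninterruptible transfers. A linear program gives the best steady state throughput. Banino et al. left open the problem of maximizing the number of tasks completed within a time bound $T$. We determine its complexity when numbers are written in binary. Let $N$ be $T$ times the steady state throughput. Rounding the linear program yields a schedule that falls short of $N$ by at most $\sqrt N$ times a polynomial in the number of nodes. We prove that this exponent is optimal. For every fixed $0<\varepsilon<1/4$, it is PSPACE-hard, on general graphs, to tell whether the best schedule falls short of $N$ by at most $N^{\varepsilon}$ or by more than $N^{1/2-\varepsilon}$. We also prove that the exact problem is PSPACE-complete, even on trees with a single branching node and polynomially bounded link and processor times.

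**Index Terms**—Scheduling, heterogeneous platforms, steady state, one-port model, PSPACE-completeness.

## 1 INTRODUCTION

We study the distribution of a large number of identical tasks over a network whose processors and links have different speeds. One node, the master, initially holds every task. A node can execute the tasks that reach it or pass them on, but it can send only one task at a time and receive only one task at a time.

Banino, Beaumont, Carter, Ferrante, Legrand, and Robert [1] showed that the best long-run throughput of such a platform is the value of a linear program, and that it has a closed form on trees. Steady state served them as a substitute for the finite problem: how many tasks can be completed by time $T$? They left that problem open. Dutot [11] proved it strongly NP-hard on trees.

NP-hardness leaves two questions unanswered. The first is whether steady state is the best substitute available. An efficient algorithm might still come within a few tasks of the optimum. The second is whether optimal schedules can be written down at all. A schedule may be exponentially longer than the description of the platform and of $T$, so the problem is not evidently in NP.

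We answer both questions for the base model of [1], with numbers written in binary. Let $N$ be the steady state estimate, that is, $T$ times the throughput. A standard rounding argument completes $N-O(|E|\sqrt{pN})$ tasks on a platform with $p$ nodes and $|E|$ links. Our three results are as follows.

- The first result concerns general platform graphs. It is PSPACE-hard to distinguish an optimum of at least $N-N^{\varepsilon}$ from an optimum below $N-N^{1/2-\varepsilon}$. Hence, unless P = PSPACE, no polynomial-time algorithm has a better error exponent than the linear program.
- The second result concerns trees. The exact problem is PSPACE-complete, even on trees of depth three with one branching node. In these instances only the time bound and the number of tasks are exponentially large.
- The third result concerns the description of schedules. Unless PSPACE $=\Sigma_2^p$, schedules within $N^{1/2-\varepsilon}$ tasks of the optimum cannot always be described by Boolean circuits of polynomial size.

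Section 2 recalls the model and the rounding argument. Section 3 treats general graphs, and Section 4 treats trees. Section 5 derives the consequences for algorithms and for compact schedules. Earlier work is discussed in Section 6, and we conclude in Section 7.

## 2 STEADY STATE AND FINITE TIME BOUNDS

### 2.1 Architectural Model

A platform is a connected undirected graph $G$ with $p\ge2$ nodes and link set $E$. Node $P_i$ executes a task in time $w_i$, and $w_i=+\infty$ means that it only forwards tasks. Sending a task between neighbors $P_i$ and $P_j$ takes time $c_{ij}$ in either direction. All finite times are positive rationals. The master has an unlimited supply of tasks, and buffers are unlimited.

We use the *full overlap, single-port* model of [1]. A node may perform one send, one receive, and one computation simultaneously. No operation can be interrupted. A task must be completely received before it is executed or forwarded.

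In steady state, let $f_{ij}\ge0$ be the rate of tasks sent from $P_i$ to $P_j$, and let $g_i\ge0$ be the rate executed by $P_i$. The throughput $n_{\rm task}(G)$ is the maximum of $\sum_i g_i$ subject to

$$\sum_j c_{ij}f_{ij}\le1,\qquad \sum_j c_{ij}f_{ji}\le1,\qquad g_i\le 1/w_i$$

at every node, and to $\sum_j f_{ji}=g_i+\sum_j f_{ij}$ at every node except the master.

Let $\mathrm{opt}(G,T)$ be the largest number of tasks that can be completed by time $T$. We write

$$N=T\cdot n_{\rm task}(G),\qquad \mathrm{loss}(G,T)=N-\mathrm{opt}(G,T).$$

The loss is nonnegative [1, Lemma 1].

**Definition 1 (MAX-TASKS-DEC$(G,T,M)$).** *Given a platform $G$, a time bound $T$, and an integer $M$, with all numbers in binary, is $\mathrm{opt}(G,T)\ge M$?*

### 2.2 The Square-Root Bound

The following bound uses the rounding technique of Bertsimas and Gamarnik [6]; see also [4]. We include the proof to show that the bound does not depend on the speeds.

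**Proposition 1.** *A periodic schedule that completes at least $N-8|E|\sqrt{pN}$ tasks by time $T$ can be computed in polynomial time.*

**Proof.** Put $m=|E|$. Take an optimal steady state and cancel its cycles. Decompose it into at most $m+p$ simple paths $\pi$ from the master, with rates $f_\pi$. The matrix $(c_{ij}f_{ij})$ is doubly substochastic and has at most $m$ nonzero entries. It is therefore a convex combination of at most $m+1$ matchings between senders and receivers [17].

Divide $[0,T]$ into $y$ equal periods, and run these matchings in turn in each period. A link is then available during at most $m+1$ intervals per period, so it can carry at least $f_{ij}T/y-(m+1)$ whole tasks. Give path $\pi$ batches of $\max(0,\lfloor f_\pi T/y\rfloor-m-1)$ tasks. These batches fit on every link and processor. Start one batch per path in each period, and advance every batch by one step per period.

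A batch is completed within $p$ periods. Since $(m+p)(m+2)\le9m^2$, at least $N-pN/y-9m^2y$ tasks are completed. With $y=\lceil\sqrt{pN}/(3m)\rceil$, the shortfall is at most $6m\sqrt{pN}+9m^2$. This proves the bound when $N\ge36m^2p$, and the bound is trivial otherwise. ∎

For a fixed platform, the loss stays bounded as $T$ grows [1, Section 5.1]. That bound, however, depends on the period of the exact steady state, which can be exponential in the size of the input. Proposition 1 and the results below apply when both $G$ and $T$ belong to the input.

### 2.3 Example

Let the master feed two relays through very fast links. Both relays are linked to the same two workers, each with $w=12/5$. The links of the first relay have $c=2$, and those of the second have $c=3$.

The throughput is $5/6$. To sustain it, both relays must always send and both workers must always compute. The worker attached to the slow relay is underfed, so the relays have to exchange workers from time to time. They can do so without idling only when their transfers end together, which happens every six time units.

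Thus the processors force the communication pattern to change, while divisibility restricts the changes that are free. Section 3 builds on these two effects.

## 3 THE SQUARE-ROOT BARRIER FOR GENERAL PLATFORM GRAPHS

**Theorem 1.** *Fix $0<\varepsilon<1/4$. Given $(G,T)$ with numbers in binary, it is PSPACE-hard to distinguish between*

$$\mathrm{loss}(G,T)\le N^{\varepsilon}\qquad\text{and}\qquad \mathrm{loss}(G,T)>N^{1/2-\varepsilon}.$$

*This holds even when every node is within two links of the master and the size of the instance is polynomial in $\log N$.*

We reduce from the following problem, which is PSPACE-complete [13]. The input is a 3-CNF formula $\Phi$ and two of its solutions. The question is whether one solution can be turned into the other by flipping one variable at a time while $\Phi$ stays satisfied. We call the instance *connected* if so.

After complementing variables, we may take the two solutions to be $0$ and $x^*$. We may also assume that no clause contains a variable twice. Throughout this section, $k=\lceil2/\varepsilon\rceil$.

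Intuitively, the communication pattern of our platform encodes a solution. Flipping one variable is free, but flipping $k$ variables together almost always costs idle time. The processors force the schedule to travel back and forth between $0$ and $x^*$.

### 3.1 Preparing the Formula

We first add two variables $b$ and $u$. Let $\Psi(x,b,u)$ consist of the following clauses:

- $C\vee b$, for each clause $C$ of $\Phi$;
- $\neg u\vee b$;
- $\neg b\vee u\vee(x_i=x_i^*)$, for each $i$.

The solutions of $\Psi$ are the triples $(x,0,0)$ with $x$ satisfying $\Phi$, the triple $(x^*,1,0)$, and all triples $(x,1,1)$. We call the variables of $\Psi$ the *main* variables.

Let $S$ be the set of solutions of $\Psi$ that can be reached from $0$ by single flips. If the instance is disconnected, then $b=0$ throughout $S$. If it is connected, then $S$ contains $(x^*,1,0)$ and every $(x,1,1)$.

Next, consider each occurrence of a literal $l$ in a clause $C$ of $\Psi$. Introduce $k$ new *chain* variables $y_1,\dots,y_k$, with the clauses

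$$y_k\Rightarrow y_{k-1},\quad\dots,\quad y_2\Rightarrow y_1,\quad y_1\Rightarrow l,$$

and replace $l$ by $y_k$ in $C$. Call the resulting formula $\Gamma$, and let $V$ be its number of variables. Every solution of $\Gamma$ projects to a solution of $\Psi$. Conversely, a solution $a$ of $\Psi$ has an extension $\hat a$ in which each chain variable takes the value of its literal.

**Lemma 1.**

1. *Every cycle of the variable-clause incidence graph of $\Gamma$ contains a main variable and at least $k$ chain variables.*
2. *Suppose that two solutions of $\Gamma$ differ in fewer than $k$ chain variables. If one projects into $S$, then so does the other.*
3. *For $a,a'\in S$, the solutions $\hat a$ and $\hat a'$ are joined by fewer than $2^V$ single flips that keep $\Gamma$ satisfied.*

**Proof.** 1) Deleting the main variables leaves a forest. A cycle therefore visits a main variable, and it leaves that variable along a complete chain.

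2) Take a clause of $\Psi$. In the first solution, one of its chains is entirely true, and so is the literal $l$ of that chain. If $l$ were false in the second solution, the whole chain would be false there, giving $k$ differences. So every clause has a literal that is true in both projections. Any shortest sequence of flips between the projections then keeps $\Psi$ satisfied.

3) Suppose first that $a$ and $a'$ differ in one variable. Switch off the chains of the literal that becomes false, starting from $y_k$. Then flip the variable, and switch on the chains of the opposite literal, starting from $y_1$. Every clause of $\Psi$ has a literal that is true in both $a$ and $a'$, and its chain is untouched. Hence $\Gamma$ stays satisfied. In general, concatenate such sequences and remove repetitions. ∎

### 3.2 From Solutions to Orientations

We build a multigraph whose vertices carry *quotas*. An orientation is *admissible* if the in-degree of each vertex equals its quota.

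For each clause $C$ of $\Gamma$, with $|C|\ge2$ literals, create a vertex $C^+$ of quota $|C|$ and a vertex $C^-$ of quota $|C|-1$. Join them by $|C|-1$ parallel *spare* edges.

Let $o$ be an occurrence of a variable in $C$, and let $\beta\in\{0,1\}$. Put $v(o,\beta)=C^+$ if the value $\beta$ makes that literal true, and $v(o,\beta)=C^-$ otherwise. A variable with occurrences $o_1,\dots,o_d$, indexed cyclically, receives $d$ edges. Its edge $e_i$ joins $v(o_i,0)$ to $v(o_{i+1},1)$. This edge *reads* 0 when it points to the first of these vertices, and it reads 1 when it points to the second.

An admissible orientation is *coherent* if, for each variable, all its edges read the same value. In that case each false literal of $C$ contributes one incoming edge to $C^-$. The quota of $C^-$ then shows that the values satisfy $\Gamma$. Conversely, every solution of $\Gamma$ gives a coherent orientation: direct one spare edge to $C^+$ for each false literal of $C$, and direct the others to $C^-$.

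**Lemma 2.** *If an admissible orientation is not coherent, then the incidence graph of $\Gamma$ has a cycle on which every variable has edges reading both values.*

**Proof.** Give the occurrence $o_i$ the weight $\lambda(o_i)=\mathrm{read}(e_{i-1})-\mathrm{read}(e_i)$. These weights sum to zero at each variable.

The number of non-spare edges that enter $C^+$ or $C^-$ is $\sum_{o\in C}(\lambda(o)+1)$. By admissibility, it equals $(2|C|-1)-(|C|-1)=|C|$. So the weights also sum to zero at each clause.

The occurrences of nonzero weight thus form a nonempty subgraph of the incidence graph with no vertex of degree one. Any cycle of this subgraph is as required. ∎

Finally, consider each edge of a main variable. Let $v_0$ and $v_1$ be its heads when it reads 0 and 1, respectively. Replace the edge by a path $v_0,g,g',v_1$, where $g$ and $g'$ are new vertices of quota 1. We call this path a *gauge*. In an admissible orientation its three edges point the same way, so it behaves as the edge it replaces.

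Let $H$ be the resulting multigraph, with $\sigma$ edges and $\gamma$ gauges. Its quotas sum to $\sigma$. There are at most $\gamma$ main variables, and $\gamma\le\sigma=O(V)$.

### 3.3 The Platform

Put $\eta=1/(8\gamma)$. Define a vector $\theta$, indexed by the main variables, by

$$\theta_{x_i}=\eta\,(x_i^*+\tfrac12),\qquad \theta_b=2\eta,\qquad\theta_u=\eta .$$

**Lemma 3.** *The convex hull of $0$, $(x^*,1,0)$, and the triples $(x,1,1)$ contains the Euclidean ball of radius $r=\eta/8$ centered at $\theta$.*

**Proof.** A point $(\xi,\beta,\upsilon)$ of the ball equals

$$(1-\beta)\,0+(\beta-\upsilon)(x^*,1,0)+\upsilon\,(\xi',1,1),\qquad \xi'=\frac{\xi-(\beta-\upsilon)x^*}{\upsilon}.$$

The three coefficients are nonnegative. Each coordinate of the numerator lies in $[\eta/8,7\eta/8]$, and $\upsilon\ge7\eta/8$. Hence $\xi'$ lies in the unit cube. ∎

Set

$$Y=V!\,2^{V+17}\sigma^{k+5},\qquad Q=VY,\qquad T=Q^{2k}.$$

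The integers $1+(V+i)Y$, for $0\le i<V$, lie in $[Q,2Q]$ and are pairwise coprime. Indeed, a prime dividing two of them does not divide $Y$. It must then divide the difference of their indices, which itself divides $Y$. Assign a different one of these integers, $q_y$, to each chain variable $y$.

Give each edge $e$ of $H$ a length $\ell_e$. The edges of a chain variable $y$ have length $q_y$. The middle edge of a gauge has length 2. All other edges have length 1. The platform $G$ is then built as follows.

**Master.** The master does not compute.

**Relays.** Each edge $e$ of $H$ becomes a relay, which does not compute. Its link to the master has $c=1/\sigma$.

**Workers.** Each vertex of $H$ becomes as many workers as its quota. Relay $e$ is linked, with $c=\ell_e$, to every worker at either end of $e$.

**Speeds.** The workers $g$ and $g'$ of a gauge of the main variable $z$ compute at the rates

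$$\mu_g=\frac1{w_g}=\frac{1+\theta_z}{2},\qquad \mu_{g'}=\frac1{w_{g'}}=1-\frac{\theta_z}{2}.$$

All other workers have $w=1$.

There are $\sigma$ relays and $\sigma$ workers. Whenever every relay is sending to a worker, the one-port rule makes these transfers a perfect matching. Directing each edge toward the vertex that it serves gives an admissible orientation. A gauge that reads 1 feeds $g$ and $g'$ at rates $1$ and $1/2$. A gauge that reads 0 feeds them at rates $1/2$ and $1$.

We claim that

$$n_{\rm task}(G)=\rho,\qquad\text{where }\rho=\sum_e 1/\ell_e. \tag{1}$$

The send ports of the relays give the upper bound. For the lower bound, Lemma 3 expresses $\theta$ as an average of solutions of $\Psi$. Share time among the corresponding orientations. Each gauge worker is then fed at exactly its computing rate, and each other worker at rate at most 1. The master can supply every relay at rate 1. This proves (1), whether or not the instance is connected.

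### 3.4 Connected Instances

**Proposition 2.** *If the instance is connected, then $\mathrm{loss}(G,T)\le Q^2$.*

**Proof.** The master sends one task to every relay in each time unit. We start a clock at time 1. From then on, every relay sends without pause, beginning with an orientation for the solution $\hat 0$. The transfers of relay $e$ end at the multiples of $\ell_e$ on this clock.

Flipping one variable of $\Gamma$ reverses its own edges and one spare edge in each of its clauses. All the relays involved end a transfer at each multiple of $2q_y$ for a chain variable $y$, and at each even time for a main variable. At such a time they can exchange workers without idling, because the in-degrees are unchanged. So each flip requires a wait of at most $4Q$. By Lemma 1, we can move from any $\hat a$ to any $\hat a'$, with $a,a'\in S$, within time $\tau=2^{V+2}Q$.

It remains to keep the gauge workers evenly fed. Let $a(t)$ be the values of the main variables at clock time $t$, and put

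$$d(t)=\int_0^t(a(s)-\theta)\,ds .$$

We control $d$ by Blackwell's rule [7], in rounds of length $\Lambda=2\gamma\tau/r$. At the start of a round, Lemma 3 provides $a\in S$ with $\langle d,a-\theta\rangle\le-r\|d\|$. We move to $\hat a$ and stay there until the round ends.

The increment $\delta$ of $d$ over the round differs from $\Lambda(a-\theta)$ by a vector of norm at most $\tau\sqrt\gamma\le\Lambda r/2$. Moreover, $\|\delta\|^2\le\gamma\Lambda^2$. Therefore

$$\|d+\delta\|^2\le\|d\|^2-\Lambda r\|d\|+\gamma\Lambda^2 .$$

A round that starts with $\|d\|\ge\gamma\Lambda/r$ does not increase the norm. Hence, at all times,

$$\|d(t)\|\le\gamma\Lambda/r+2\sqrt\gamma\,\Lambda\le\Delta,\qquad\text{where }\Delta=2\gamma\Lambda/r=2^{V+16}\gamma^4Q .$$

By clock time $t$, a gauge worker of rate $\mu$ has received between $\mu t-\Delta/2-1$ and $\mu t+\Delta/2$ tasks. Let it compute whenever it can. Counting from its last idle instant, it has completed at least $\mu t-\Delta/2-2$ tasks. So it holds at most $\Delta+2$ unfinished tasks. Any other worker holds at most one.

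The relays deliver at least $\rho(T-1)-\sigma\ge N-2\sigma$ tasks by time $T$. The loss is thus at most $\sigma(\Delta+4)\le2^{V+17}\sigma^5Q\le Q^2$. ∎

### 3.5 Disconnected Instances

**Proposition 3.** *If the instance is disconnected, then $\mathrm{loss}(G,T)>Q^{k-2}$.*

**Proof.** Suppose that some schedule completes at least $N-D$ tasks, where $D=Q^{k-2}$. Put $J=Q^{k-1}$.

Consider the transfers from relays to workers that end by time $T$, and round their start times down to integers. Their lengths are integers, so they remain disjoint on each port, and none of them ends later than before. Call a unit slot $[t,t+1)$ *full* if every relay performs such a transfer during it. Each full slot defines an admissible orientation.

*Step 1: Almost all slots are full.* Let $I$ slots of $[0,T)$ be non-full. Since every $\ell_e\le2Q$, there are at most $N-I/(2Q)$ transfers. Every completed task needs one, so

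$$I\le2QD=2J. \tag{2}$$

*Step 2: Every gauge follows its prescribed frequency.* Fix a gauge of a main variable $z$. For an integer $t\le T$, let $F(t)$ count the full slots before $t$ in which it reads 1.

The workers $g$ and $g'$ together receive at least $\frac32(T-I)$ transfers. Over the whole platform, the number of transfers exceeds the number of completed tasks by at most $D$. So these two workers complete at least $\frac32T-4J$ tasks. Since $\mu_g+\mu_{g'}=\frac32$, each of them completes at least $\mu T-4J$ tasks, where $\mu$ is its rate.

At most $\mu(T-t)$ of these computations start after time $t$. The worker has therefore received at least $\mu t-4J$ tasks by time $t$. On the other hand, by time $t$ worker $g$ has received at most $(t+F(t)+I)/2$ tasks, and worker $g'$ at most $t-F(t)/2$. Substituting the rates and using (2), we obtain

$$|F(t)-\theta_zt|\le10J. \tag{3}$$

*Step 3: Every window contains a defect.* Cut $[0,T)$ into $\lfloor T/L\rfloor$ windows of length $L=100\gamma J$, ignoring the remainder. By (3), in each window a gauge of $z$ reads 1 in $\theta_zL\pm20J$ full slots.

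We have $\theta_zL\le25J$ for every $z$. So at most $45\gamma J+2J<L$ slots of a window are non-full or have a gauge that reads 1. The window thus contains a full slot in which all gauges read 0. By Lemma 2 and part 1 of Lemma 1, the orientation of this slot is coherent. It projects to $0\in S$. Since $\theta_bL=25J>20J$, the window also contains a full slot in which a gauge of $b$ reads 1.

Call an integer time a *jump* if the two adjacent slots are full and their orientations differ on edges of at least $k$ chain variables. Suppose that two adjacent full slots are not separated by a jump, and that one of them is coherent and projects into $S$. The other is then coherent, by Lemma 2 and part 1 of Lemma 1. It also projects into $S$, by part 2 of Lemma 1.

But $b=0$ throughout $S$. Hence each window contains a non-full slot, or a jump in its interior.

*Step 4: Jumps are rare.* At a jump, some $k$ relays that belong to distinct chain variables end a transfer simultaneously. There are at most $\sigma^k$ such sets of relays. Fix one of them.

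During a maximal run of full slots, each relay $e$ sends without pause, so its ending times are congruent modulo $\ell_e$. The $k$ lengths are pairwise coprime and at least $Q$. Within the run, the common ending times of the $k$ relays are therefore at least $Q^k$ apart. There are at most $I+1$ runs. The total number of jumps is thus at most

$$\sigma^k\,(I+1+T/Q^k)\le2\sigma^kQ^k .$$

Steps 3 and 4 now give

$$\frac{Q^{k+1}}{200\gamma}\le\Big\lfloor\frac TL\Big\rfloor\le I+2\sigma^kQ^k\le3\sigma^kQ^k .$$

This implies $Q\le600\sigma^{k+1}$, contrary to the choice of $Q$. ∎

**Proof of Theorem 1.** The instance $(G,T)$ is computed in polynomial time, and its size is polynomial in $V\le\log_2N$. Since $1\le\rho\le\sigma\le Q$, equation (1) gives $Q^{2k}\le N\le Q^{2k+1}$. Hence

$$Q^2\le N^{1/k}\le N^\varepsilon\qquad\text{and}\qquad Q^{k-2}\ge N^{(k-2)/(2k+1)}\ge N^{1/2-\varepsilon}.$$

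Propositions 2 and 3 complete the proof. ∎

## 4 TREE-SHAPED PLATFORMS

The previous construction uses cycles and exponentially large link times. The exact problem remains PSPACE-hard without either.

**Theorem 2.** *MAX-TASKS-DEC is PSPACE-hard on trees of depth three that have a single node of degree greater than two, and whose finite times $c_{ij}$ and $w_i$ are integers bounded by a polynomial in $p$.*

### 4.1 Reduction to a Single Machine

Consider $K$ types of jobs. Type $i$ has a duration $c_i$ and an offset $r_i\in\{0,\dots,K-1\}$. It releases one job at each time $r_i+(h-1)K$, for $h=1,2,\dots$. Fix integers $M\ge1$ and $W\ge0$. A *timely sequence* is a nonpreemptive single-machine schedule of $M$ of these jobs that respects the release dates and completes its $j$th job by time $j+W$, for every $j$.

We associate a tree $G$ with these data. The master is linked to a hub, with $c=1$. For each type $i$, the hub is linked to a relay with $c=c_i$, and this relay is linked to a worker with $c=r_i+1$. Each worker has $w=K$, and no other node computes.

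**Lemma 4.** *Let $T=M+W+K+2$. Then $\mathrm{opt}(G,T)\ge M$ if and only if a timely sequence exists.*

**Proof.** Put $T_0=T-K-1=M+W+1$. Take a schedule that completes $M$ tasks. We may discard all other tasks and remove all detours, so that the hub performs exactly $M$ sends.

The $h$th last computation of worker $i$ starts by time $T-hK$. The hub therefore finishes sending that task by time $T_0-r_i-(h-1)K$. Also, the $j$th last send of the hub cannot start before the hub has received $M-j+1$ tasks, that is, before time $T_0-(j+W)$. Reversing time by $t\mapsto T_0-t$ turns the sends of the hub into a timely sequence.

Conversely, reverse a timely sequence, and let the master send without pause. Each task reaches the hub in time. The task corresponding to the $h$th job of type $i$ crosses its last link during $[T-hK-r_i-1,\,T-hK]$, and it is executed during the next $K$ time units. Since $r_i+1\le K$, these operations do not conflict. ∎

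### 4.2 The Construction

We reduce from periodic satisfiability. Given a 3-CNF formula $\Phi(x,x')$, where $x$ and $x'$ each consist of $\nu$ variables, is there an infinite sequence $x^1,x^2,\dots$ such that $\Phi(x^h,x^{h+1})$ holds for all $h$?

This problem is PSPACE-complete [15]. To recall why it is hard, let $\Phi$ describe one step of a space-bounded Turing machine equipped with a step counter. When the counter overflows, the machine must be in an accepting state, and it restarts on its input. An infinite sequence exists exactly when the machine accepts.

We may assume that each variable has between one and three occurrences, primed or not. It suffices to use one copy per occurrence and to tie the unprimed copies together by a cycle of implications.

**A weighted graph.** For each occurrence $o$, create two *elements* $(o,0)$ and $(o,1)$. Each variable and each clause is a *choice*, which has several *options*.

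- A variable has one option for each value $\beta$. This option covers $(o,\beta)$ for all occurrences $o$ of the variable.
- A clause has one option for each assignment $\alpha$ of values to its occurrences that satisfies it. This option covers the elements $(o,1-\alpha(o))$.

If one option is selected for each choice, then the two elements of $o$ are each covered once exactly when the variable and the clause agree on $o$.

All options of a given choice cover the same number $d\le3$ of elements. Join the choice to each of its options by an edge of weight $d$. Join each option to the elements it covers by edges of weight 1. A choice with $s$ options has quota $(s-1)d$, each of its options has quota $d$, and each element has quota 1. The total quota equals the total weight, and every degree is at most 7.

Consider an orientation in which the weight entering each vertex equals its quota. Each choice points to exactly one option, which we regard as selected. A selected option points to all its elements, and an unselected option points to none. Each element is covered once.

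Call an edge *late* if it joins an option of a variable to an element of a primed occurrence. Take one copy of the vertices for each period $h\ge1$. A late edge joins its element in period $h$ to its option in period $h+1$, and all other edges stay within one period. The late edges at the options of period 1 are left dangling. The orientations of this infinite graph that meet all quotas encode exactly the sequences $x^1,x^2,\dots$ that we seek.

**Items.** Number the edges of the finite graph $z=1,\dots,Z$, and let $W\le Z$ of them be late. Put

$$R=25Z^7,\qquad a_z=R^8+\sum_{i=1}^7z^iR^i,\qquad B_v=\mathrm{quota}(v)+\sum_{z\ni v}a_z .$$

An edge $z$ of weight $\delta_z$ has a *light item* of size $a_z$ and a *heavy item* of size $a_z+\delta_z$. These $2Z$ items have total size $\sum_vB_v$.

**Lemma 5.** *A multiset of items has total size $B_v$ if and only if it consists of one item for each edge incident to $v$, and the edges of its heavy items have total weight $\mathrm{quota}(v)$.*

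**Proof.** Sufficiency is clear. For necessity, note that $B_v<8R^8$, so the multiset has at most seven items. Their sum has no carries in base $R$. The top digit gives the number of items. The next seven digits give the first seven power sums of their labels $z$. By Newton's identities, these determine the multiset of labels. The last digit gives the total weight of the heavy items. ∎

**Jobs.** Let $\kappa=3Z+2$. Each vertex $v$ gets a *window* of length $L_v=\kappa B_v+1$. A period consists of all the windows, one after another, with those of the elements last. Its length is $K=\sum_vL_v$. Each period releases the following jobs.

- At the start of the window of $v$, it releases $L_v-\deg(v)$ *fillers*, each of duration $1/K$.
- At the start of the period, it releases both items of each edge that is not late.
- At the start of the first element window, it releases both items of each late edge.

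The duration of an item is $\kappa$ times its size. Exactly $K$ jobs are released per period, so Lemma 4 applies. Finally, set

$$n=(2WR^8+1)(2^\nu+1),\qquad M=nK .$$

### 4.3 Correctness

**Proposition 4.** *A timely sequence exists if and only if $\Phi$ admits an infinite sequence.*

**Proof.** Suppose first that an infinite sequence exists, and take the corresponding orientation. Give the heavy item of each edge to its head and the light item to its tail. In each window, run the fillers and then the items given to that vertex. The fillers take less than one time unit, and the items take $\kappa B_v$. Every item has been released before its window starts, except for the $W$ items of the dangling edges, which do not exist.

Count these missing items for the moment. A window $[t,t')$ then holds the jobs of ranks $t+1,\dots,t'$. Its fillers end by time $t+1$. Its last item ends by time $t'$, and every item lasts at least one time unit. So the job of rank $j$ ends by time $j$. Deleting the missing items lowers each rank by at most $W$. The first $M$ remaining jobs form a timely sequence.

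Conversely, take a timely sequence and consider its first $n$ periods. We say that a window *takes* the items that start in it.

*No window is overfilled.* Let $[t,t')$ be a window of $v$. At most $t'+2Z$ jobs are released before $t'$. A job that starts in this window has rank at most $t'+2Z$, so it ends by time $t'+3Z$. The items taken by the window therefore last at most $L_v+3Z<\kappa(B_v+1)$ in total. Their total size is at most $B_v$.

*Few jobs are left over.* For $0\le h\le n$, exactly $hK$ jobs are released before time $hK$. At least $hK-W$ of them are complete by then. So at most $W$ jobs are left over at each period boundary.

*Many consecutive periods are exact.* Every item has size less than $2R^8$. The items taken in the first $n$ periods thus have total size at least $n\sum_vB_v-2WR^8$. Hence at most $2WR^8$ windows take a total size less than their $B_v$. By the choice of $n$, there is a block of $2^\nu+1$ consecutive periods in which Lemma 5 applies to every window.

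*The block encodes a solution.* Consider a period of the block. For each late edge, the window of its option takes one of its items before the new pair is released. That item must be a leftover. There are $W$ late edges and at most $W$ leftovers. So the leftovers at the start of the period are exactly one item per late edge.

It follows that the two ends of an edge that is not late take the two items released for it in this period. For a late edge, the element takes one item of the new pair. The option takes the other item in the next period, if that period lies in the block.

Orient each edge toward the end that takes its heavy item. By Lemma 5, the quotas are met. Each period $h$ of the block therefore selects an assignment $x^h$, and $\Phi(x^h,x^{h+1})$ holds for consecutive periods of the block. Two of these $2^\nu+1$ assignments are equal. Repeating the segment between them gives an infinite sequence. ∎

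**Proof of Theorem 2.** Combine Lemma 4 and Proposition 4. The number $K$ is polynomial in the size of $\Phi$, and the tree has $2K+2$ nodes. After all times are multiplied by $K$, the finite link and processor times are integers no larger than $K^2$. The numbers $T$ and $M$ have polynomially many bits. ∎

## 5 COMPLEXITY RESULTS

### 5.1 Exact and Approximate Solutions

**Theorem 3.** *MAX-TASKS-DEC is PSPACE-complete, both on general graphs and on the trees of Theorem 2.*

**Proof.** Only membership remains to be shown. Scale all times to integers. Rounding every start time down preserves feasibility, so integer start times suffice.

Guess the schedule one time unit at a time. We need only store the current time, the number of tasks at each node, the operations in progress with their remaining durations, and the number of completed tasks. This takes polynomial space, and nondeterministic polynomial space equals PSPACE [16]. ∎

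MAX-TASKS-DEC is also the decision version of makespan minimization for $M$ tasks. Theorem 3 therefore settles that problem as well when $M$ is written in binary.

**Corollary 1.** *Fix $0<\varepsilon<1/4$ and $C>0$, and let $s$ denote the size of the input. Unless P = PSPACE, no polynomial-time algorithm estimates $\mathrm{opt}(G,T)$ on general graphs with additive error at most $s^CN^{1/2-\varepsilon}$.*

**Proof.** Apply Theorem 1 with $\varepsilon/2$. On its instances, $s$ is polynomial in $\log N$. For large $N$, the stated error is less than half the gap $N^{1/2-\varepsilon/2}-N^{\varepsilon/2}$ between the two cases. ∎

By Proposition 1, the exponent $1/2$ is attained by the linear program itself.

### 5.2 Compact Schedules

A periodic schedule is useful partly because it has a short description. We consider a much more permissive notion of description. A *circuit description* lists the number of operations on each send port, receive port, and processor. It also provides a Boolean circuit that, given one of these resources and an index $j$, returns the start time of the $j$th operation on that resource. For a transfer, the circuit also returns the other endpoint and the index of the transfer there.

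**Corollary 2.** *Fix $0<\varepsilon<1/4$. Suppose that every instance $(G,T)$ has a schedule that completes at least $\mathrm{opt}(G,T)-N^{1/2-\varepsilon}$ tasks and has a circuit description of polynomial size. Then PSPACE $=\Sigma_2^p$.*

**Proof.** A description is valid exactly when the following conditions hold.

- All operations lie in $[0,T]$, and each one ends by the start of the next on the same resource.
- The two records of each transfer agree.
- At every node other than the master, for every pair $(j,j')\ne(0,0)$ in range, reception $j+j'$ exists and ends by the later of the starts of send $j$ and computation $j'$. An index 0 is ignored when taking the later start.

Each condition is a universal statement about indices of polynomial length, so validity is in coNP.

Apply Theorem 1 with $\varepsilon/2$. For large $N$, its first case admits a valid description of polynomial size with at least $N-N^{1/2-\varepsilon/2}$ computations. Its second case admits none. Guessing a description and checking it separates the two cases in $\Sigma_2^p$. ∎

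## 6 RELATED PROBLEMS

We group the closest earlier work by topic.

**Master-slave tasking with finitely many tasks.** Optimal algorithms are known for stars [5], and for chains and spiders whose master is at the center [10]. Their running times are polynomial in the number of tasks. Dutot [11] proved strong NP-hardness on trees by a reduction from 3-PARTITION. To our knowledge, this was the strongest published hardness result for the exact problem. Section 4 shares its idea of turning the sends of one node into a packing problem. The trees of Theorem 2 are spiders in which the master lies one link away from the center.

**Steady state and fluid relaxations.** Bertsimas and Gamarnik [6] obtained schedules with a square-root error term for packet routing and job shops. The steady state approach to heterogeneous platforms is developed in [1], [4], and it is extended to asymmetric links in [2]. These papers give upper bounds on the error or optimal throughputs. Theorem 1 supplies a lower bound with the matching exponent. The difficulty of describing schedules for many identical jobs is discussed in [9].

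**Periodic problems.** Orlin [15] showed that periodic versions of several NP-complete problems are PSPACE-complete. In his setting, the constraints between consecutive periods are part of the input. In Section 4, they have to be carried by interchangeable tasks that wait in buffers. Our encoding of items by digits adapts the classical reductions to partition problems [12]. Simultaneous congruences have also been used to prove hardness for periodic real-time tasks [3].

**Reconfiguration.** Section 3 starts from the connectivity theorem of Gopalan, Kolaitis, Maneva, and Papadimitriou [13]. Hearn and Demaine [14] encode computations by constrained orientations. Bonamy et al. [8] proved that reconfiguring perfect matchings along short cycles is PSPACE-complete. In those problems, the restriction to small moves is one of the rules. A schedule has no such rule, and it has no prescribed initial or final matching. The coprime link times and the gauges enforce both.

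## 7 CONCLUSION

We have determined the complexity of master-slave tasking within a time bound, in the one-port model with uninterruptible transfers and binary input. The exact problem is PSPACE-complete, even on trees whose steady state is given by a closed formula. On general graphs, the steady state estimate is accurate to within $\sqrt N$ times a polynomial in the number of nodes, and improving the exponent is PSPACE-hard.

Two questions remain open.

- Theorem 2 concerns exact solutions only. We do not know the best additive error that can be achieved in polynomial time on trees.
- Both reductions let the number of nodes grow. We do not know whether the problem can be solved in time polynomial in the input length when that number is fixed.

## REFERENCES

[1] C. Banino, O. Beaumont, L. Carter, J. Ferrante, A. Legrand, and Y. Robert, "Scheduling Strategies for Master-Slave Tasking on Heterogeneous Processor Platforms," *IEEE Trans. Parallel and Distributed Systems*, vol. 15, no. 4, 2004.

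[2] C. Banino-Rokkones, O. Beaumont, and L. Natvig, "Master-Slave Tasking on Asymmetric Networks," *Proc. Euro-Par*, 2006.

[3] S.K. Baruah, L.E. Rosier, and R.R. Howell, "Algorithms and Complexity Concerning the Preemptive Scheduling of Periodic, Real-Time Tasks on One Processor," *Real-Time Systems*, vol. 2, 1990.

[4] O. Beaumont, A. Legrand, L. Marchal, and Y. Robert, "Steady-State Scheduling on Heterogeneous Clusters," *Int'l J. Foundations of Computer Science*, vol. 16, no. 2, 2005.

[5] O. Beaumont, A. Legrand, and Y. Robert, "A Polynomial-Time Algorithm for Allocating Independent Tasks on Heterogeneous Fork-Graphs," *Proc. 17th Int'l Symp. Computer and Information Sciences*, 2002.

[6] D. Bertsimas and D. Gamarnik, "Asymptotically Optimal Algorithms for Job Shop Scheduling and Packet Routing," *J. Algorithms*, vol. 33, no. 2, 1999.

[7] D. Blackwell, "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific J. Math.*, vol. 6, 1956.

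[8] M. Bonamy, N. Bousquet, M. Heinrich, T. Ito, Y. Kobayashi, A. Mary, M. Mühlenthaler, and K. Wasa, "The Perfect Matching Reconfiguration Problem," *Proc. Int'l Symp. Mathematical Foundations of Computer Science*, 2019.

[9] N. Brauner, Y. Crama, A. Grigoriev, and J. van de Klundert, "A Framework for the Complexity of High-Multiplicity Scheduling Problems," *J. Combinatorial Optimization*, vol. 9, 2005.

[10] P.-F. Dutot, "Master-Slave Tasking on Heterogeneous Processors," *Proc. Int'l Parallel and Distributed Processing Symp.*, 2003.

[11] P.-F. Dutot, "Complexity of Master-Slave Tasking on Heterogeneous Trees," *European J. Operational Research*, vol. 164, no. 3, 2005.

[12] M.R. Garey and D.S. Johnson, *Computers and Intractability*. W.H. Freeman, 1979.

[13] P. Gopalan, P.G. Kolaitis, E. Maneva, and C.H. Papadimitriou, "The Connectivity of Boolean Satisfiability: Computational and Structural Dichotomies," *SIAM J. Computing*, vol. 38, no. 6, 2009.

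[14] R.A. Hearn and E.D. Demaine, "PSPACE-Completeness of Sliding-Block Puzzles and Other Problems Through the Nondeterministic Constraint Logic Model of Computation," *Theoretical Computer Science*, vol. 343, 2005.

[15] J.B. Orlin, "The Complexity of Dynamic Languages and Dynamic Optimization Problems," *Proc. 13th ACM Symp. Theory of Computing*, 1981.

[16] W.J. Savitch, "Relationships Between Nondeterministic and Deterministic Tape Complexities," *J. Computer and System Sciences*, vol. 4, no. 2, 1970.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
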